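# The Cost of Coordination after Separate Offline Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two agents learn the same common-payoff stochastic game offline, each from its own samples, and then play it together. They may agree on any protocol and train for as long as they like, but they have no communication channel and no shared coins. We determine how many of their joint actions must be far from optimal. With $n$ states and $m\le n$ action pairs the answer is $\Theta(\log_m n)$. With two actions per agent it is within one of $\frac14\log_2 n$. If the actions do not affect the transitions, it falls to $\log_2\log_m n+O(1)$. More generally, for games whose reachable set grows polynomially with degree $d$, it is $\log_{1+1/d}\log_m n+O_d(1)$.

## 1 Introduction

[Pivazyan & Shoham 2002] treat offline reinforcement learning by sampling a model, solving it, and appealing to continuity. For common-payoff stochastic games (CP-SGs) they add a coordination phase, in which the agents randomize at each state until they hit an optimal pair. This phase can cost a constant number of mistakes per state. They remark that communication, coin flips or focal points would make the problem simple.

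We ask what the coordination phase costs when the agents have every convention they could want, but have learned their models separately. Conventions alone are then insufficient, because the continuity step fails. Consider one state in which the pairs $(1,1)$ and $(2,2)$ pay $1$ and $1-\eta$, and mismatches pay $0$. An agent whose model is off by $\eta$ may prefer the second pair while its partner prefers the first. (So Corollary 5.3 of that paper, which matches a policy from a perturbed game with a partner from the true game, needs a qualification.) A tolerance for ties only moves the point of disagreement.

Coordination under private noisy models is studied experimentally by [Anwar et al. 2024]. Its fragility without common knowledge goes back at least to [Rubinstein 1989]. [Brafman & Tennenholtz 2003] avoid the difficulty by having the agents learn together, so that their models coincide. We know of no earlier determination of the number of mistakes that separately trained agents must make.

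That number turns out to be unbounded, whatever the amount of training, and it depends on how quickly the game branches. The agents must spend mistakes to create a shared random seed. A game that branches quickly can record the seed in its state and present a separate dilemma for each value.

Section 2 fixes the setting. Section 3 treats arbitrary games, and Section 4 treats games of polynomial growth.

## 2 Background

Logarithms without a subscript are binary. The notation $O_d(1)$ denotes a quantity bounded in absolute value by a function of $d$ alone.

### 2.1 Games and Protocols

**Definition 2.1** A CP-SG consists of

- a set $S$ of $n$ states, one of them initial;
- action sets $A_i=\{1,\dots,m_i\}$ for $i=1,2$, with $m_i\ge2$ and $m=m_1m_2$;
- for each $(s,a,b)$, a joint law of the next state and a reward in $[0,1]$, the latter with mean $r(s,a,b)$;
- a discount rate $\alpha\in[0,1)$.

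Let $V^*$ and $Q^*$ be the optimal values of the MDP whose actions are the pairs. The *gap* of a pair is $\Delta(s,a,b)=V^*(s)-Q^*(s,a,b)$. The value lost by any way of playing is the expected discounted sum of its gaps. Fix $\epsilon\in(0,1)$. A step is a *mistake* if its gap exceeds $\epsilon$.

We write the transitions as $s_{t+1}=f(s_t,a_t,b_t,\omega_t)$, where the noise $\omega=(\omega_t)$ is i.i.d. Play lasts $T$ steps, for an arbitrary $T\ge n$. During play the agents see the *history* of states and action pairs. They do not see the rewards; Remark 3.5 discusses this assumption.

**Definition 2.2** A *protocol* is a pair of algorithms, chosen with knowledge of $S,A_1,A_2,\alpha,\epsilon,T$. Each algorithm has private coins and its own simulator, which samples the reward and next state at any requested $(s,a,b)$. It stops with probability one and outputs a map from histories to its own actions. The *coordination cost* of a class of games is
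$$\inf_{\text{protocols}}\ \sup_{\text{games in the class}}\ E[\text{number of mistakes}].$$

Private randomization during play is allowed, since the coins can be tossed in advance. Our protocols use the simulator only to build a table $\Delta_i$ of estimated gaps. We call the table *$\eta$-accurate* if $\|\Delta_i-\Delta\|_\infty\le\eta$.

**Lemma 2.1 (Sampling)** *After $\mathrm{poly}(n,m,1/\eta,1/(1-\alpha),\log(1/\delta))$ samples, the gap table of the empirical game is $\eta$-accurate with probability at least $1-\delta$.*

**Proof:** By Hoeffding's inequality we can estimate every mean reward within $\rho$ and every transition law within $\rho$ in $\ell_1$. The Bellman equations give $\|\hat Q-Q^*\|_\infty\le\rho/(1-\alpha)+\alpha\|\hat Q-Q^*\|_\infty$. Take $\rho=\eta(1-\alpha)^2/2$. ■

Inaccurate tables add at most $2\delta T$ expected mistakes, and $\delta$ is arbitrary. In upper bounds we therefore treat the two tables as fixed and accurate.

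### 2.2 Diagonal Games

**Lemma 2.2 (Continuity)** *Let $G_\theta$ be games with rewards in $\{0,1\}$ whose simulator probabilities are continuous in $\theta$. Under any protocol, the probability $P_\theta(h)$ that play begins with the history $h$ is continuous in $\theta$. Given $h$, the two next actions are independent.*

**Proof:** An agent has finitely many possible outputs. The probability that it produces a given one within $k$ queries is a polynomial in the simulator probabilities. Taking the supremum over $k$ shows that each output probability is lower semicontinuous. These probabilities sum to one, so each is continuous.

The two outputs are independent. The probability of $h$ is the product of its transition probabilities and the probabilities that each output is consistent with $h$. Conditioning on $h$ restricts the two outputs separately, which preserves their independence. ■

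**Definition 2.3** Given a transition structure and $\theta\in[-1,1]^S$, the *diagonal game* $G_\theta$ has Bernoulli rewards with means
$$r(s,1,1)=\min(1,1+\theta_s),\qquad r(s,2,2)=\min(1,1-\theta_s).$$
These two pairs are *diagonal*, and all other pairs pay $0$. A step with mean reward $0$ is a *failure*.

Every state has a pair that pays $1$. Hence $V^*$ is constant, $\Delta=1-r$, and every failure is a mistake.

Let $F:[-1,1]^S\to\mathbb R^S$ be continuous. By Brouwer's theorem, the map that sends $\theta$ to the projection of $\theta-F(\theta)$ on the cube has a fixed point. At this point,
$$F_s>0\ \Rightarrow\ r(s,1,1)=0,\qquad F_s<0\ \Rightarrow\ r(s,2,2)=0. \tag{1}$$

In our constructions each state can be visited at most once before play returns to the initial state. We consider only this first pass. Divide the actions of agent 1 into two *sides*, $\{1\}$ and its complement. We say that $s$ is *balanced* if we use
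$$F_s(\theta)=P_\theta(\text{visit }s,\ a=1)-P_\theta(\text{visit }s,\ a\ne1).$$
The following is immediate from (1).

**Corollary 2.3 (Balance)** *At the fixed point, let $s$ be a balanced state visited with positive probability. If $r(s,a,b)>0$, then the side containing $a$ has probability at most $1/2$, conditional on visiting $s$.*

## 3 Coordination in Arbitrary Games

Let $C$ be the coordination cost of the class of all CP-SGs with the given $n,m_1,m_2$.

The closest earlier results concern replicable learning. [Dixon et al. 2023] show that estimating $k$ coin biases replicably requires a list of $k+1$ possible answers, and that about $\log k$ shared bits suffice. [Zhang et al. 2025] obtain a short list of policies for an MDP by taking the first action whose estimated gap is below a random threshold. We use their rule, and let the agents draw the threshold by playing.

**Definition 3.1** A *seed of size $N$* is a uniform $J\in\{1,\dots,N\}$, known to both agents and independent of $\omega$. Its *threshold* is $u=\epsilon J/(2N)$. We use it with tables of accuracy $\eta\le\epsilon/(25N)$.

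- $c_i(s)$ is the lexicographically first pair with $\Delta_i(s,\cdot)\le u$.
- Agent 2 *doubts* $s$ if some entry of $\Delta_2(s,\cdot)$ is within $2\eta$ of $u$.
- Agent 1 *doubts* $s$ if some entry of $\Delta_1(s,\cdot)$ is within $4\eta$ of $u$.
- The state $s$ is *close* if some entry of $\Delta(s,\cdot)$ is within $5\eta$ of $u$.

The triangle inequality gives
$$c_1(s)\ne c_2(s)\ \Rightarrow\ \text{agent 2 doubts }s\ \Rightarrow\ \text{agent 1 doubts }s\ \Rightarrow\ s\text{ is close}. \tag{2}$$

In *threshold play*, agent 1 takes its action in $c_1(s)$. Agent 2 predicts that action and minimizes $\Delta_2$ against the prediction. Its prediction is agent 1's action in $c_2(s)$, with one exception. If it doubts $s$, and $s$ has already been visited under the current seed, it predicts the action seen at the latest visit.

**Lemma 3.1 (Threshold Play)** *Each state is close with probability at most $m/N$. In threshold play, mistakes occur only at first visits to close states.*

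**Proof:** Thresholds are more than $10\eta$ apart, so each of the $m$ gaps at $s$ is within $5\eta$ of at most one of them.

By (2), the prediction can be wrong only at a first visit to a close state. The pair $c_1(s)$ has $\Delta_2\le u+2\eta$. So when the prediction is right, the pair actually played has $\Delta_2\le u+2\eta$, and its gap is at most $u+3\eta\le\epsilon$. ■

**Algorithm 3.1** Let $\ell=\lceil\log_m n\rceil+1$ and $\eta=\epsilon/(25nm^2)$.

1. Build $\eta$-accurate tables.
2. Play uniformly at random for $\ell$ steps, and read the pairs played as a seed of size $m^\ell$.
3. Use threshold play from then on.

**Theorem 3.2 (Upper Bound I)** *Algorithm 3.1 makes at most $\log_m n+3$ mistakes in expectation.*

**Proof:** We have $nm\le m^\ell\le nm^2$. Step 2 costs at most $\ell$, and Step 3 costs at most $nm/m^\ell\le1$ in expectation. ■

We next show that a logarithmic cost is unavoidable.

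**Theorem 3.3 (Lower Bound)** *For $n>2$, $\ C\ge\log(n/2)/\log(8m-16)$.*

**Proof:** Give each diagonal pair weight $1/4$ and each other pair weight $1/(2m-4)$. These weights sum to one. The weight of a sequence of pairs is the product of their weights.

Consider the $m$-ary tree whose interior nodes are the sequences of weight greater than $2/n$. The weights of its leaves sum to one, and each exceeds $1/(n(m-2))$. A tree with $I$ interior nodes has $I(m-1)+1$ leaves, so $I<n$.

Take the interior nodes as states, starting from the root. Playing a pair appends it to the current sequence, and reaching a leaf returns play to the root. Add unreachable states to make $n$, with $F_s=0$ there. Fix a protocol, balance every interior node, and take the diagonal game at a fixed point.

A node determines the history. By Lemma 2.2 the actions at a node are independent, with laws $x$ and $y$, say. By Corollary 2.3, $r(s,a,a)>0$ implies $x_a\le1/2$. The probability $q$ of a failure at the node therefore satisfies
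$$1-q\le\tfrac12(y_1+y_2)\le\tfrac12.$$

Let the *length* of a pair be the logarithm of its inverse weight. A failure has length at most $\log(2m-4)$, and any other step has length $2$. The expected length of the step is thus at most
$$q\log(2m-4)+2(1-q)\le q\log(8m-16).$$
Play reaches a leaf within $n$ steps, and its total length is then at least $\log(n/2)$. Summing over the steps and taking expectations proves the bound. ■

With two actions each, the constant in Theorem 3.3 is exact. The matching protocol gives every history its own threshold.

**Theorem 3.4 (Upper Bound II)** *If $m_1=m_2=2$, then $C\le\frac14\log(9n+1)$.*

**Proof:** There are finitely many histories $h$ of fewer than $T$ steps. Assign them disjoint open intervals $I_h\subset(0,\epsilon)$ of a common length $w$. At $h$, agent $i$ privately draws $u_i$ uniformly from $I_h$. It plays its own action in the first pair with $\Delta_i\le u_i$.

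Couple this play with the ideal play in which $\Delta_1=\Delta_2=\Delta$. The two agree unless some $u_i$ falls within $\eta$ of a gap of the current state, which has probability at most $16\eta T/w$. Since $\eta$ is arbitrary, it suffices to bound the ideal play.

There, the pairs selected by the two agents at $h$ are independent samples from one law $\nu$, supported on pairs that are not mistakes. The pair played has law $x\otimes y$, the product of the marginals of $\nu$. The probability $q$ of a mistake is at most the total variation distance between these laws. For two binary actions that distance is $2|\mathrm{Cov}_\nu(a,b)|$. Hence
$$q\le x_1(1-x_1)+y_1(1-y_1)\le\tfrac14\big(H(x)+H(y)\big),$$
by the standard bound $H(p,1-p)\ge4p(1-p)$ on binary entropy.

Now condition on $\omega$. By the chain rule, the expected number of mistakes is at most a quarter of the entropy of the whole sequence of pairs. The step at $h$ is deterministic unless $I_h$ contains a gap. There are at most $3n$ nonzero gaps, so the tree of possible plays branches at no more than $3n$ nodes, each with at most four children. It has at most $9n+1$ leaves, and the entropy is at most $\log(9n+1)$. ■

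Unlike Algorithm 3.1, this protocol trains for a time exponential in $T$.

**Remark 3.5** Showing the realized rewards to both agents does not remove the logarithm. In the proof of Theorem 3.3, split each diagonal child into two children of weight $1/8$, and let the realized reward select between them. The state then records all past rewards, and Lemma 2.2 still applies. There are $I(m+1)+1<n\max(4,m-2)$ leaves, so again $I<n$. A step has expected length at most $q\log(2m)+3(1-q)$. This gives the lower bound $\log(n/2)/\log(16m)$.

An upper bound of order $\log(nm)$ is a short step from the replicability results cited above. Their lower bounds on list size, however, do not bound mistakes, since a single unexpected action can identify one member of a long list. As far as we know, Theorems 3.3 and 3.4 have no earlier counterpart. We collect the bounds.

**Theorem 3.6 (Main)** *For $n>2$ and all $\alpha$, $\epsilon$ and $T\ge n$,*
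$$\frac{\log n-1}{\log m+3}\le C\le\frac{\log n}{\log m}+3.$$
*If each agent has two actions, then $|C-\frac14\log n|<1$.*

## 4 Coordination in Games of Polynomial Growth

The game of Theorem 3.3 remembers everything the agents do. Many games cannot.

**Definition 4.1** Let $W_t(\omega)$ be the set of states that can occur among $s_1,\dots,s_t$ when $\omega$ is fixed and the actions vary. For an integer $d\ge1$, a game has *degree $d$* if its transitions have a representation with $|W_t(\omega)|\le(2t)^d$ for all $t$ and $\omega$. We write $C_d$ for the coordination cost of this class, and put $\lambda=1+1/d$.

A game whose transitions ignore the actions has degree $1$, however random they are. A game on a subset of $\mathbb Z^d$, in which each coordinate moves by at most one per step, has degree $d$. Throughout this section $n\ge m$.

A seed of size $N$ is now safe for about $N^{1/d}$ steps. One deliberate mistake at a random time in that period enlarges the seed to size about $N^\lambda$. Signalling by timing [Anantharam & Verdú 1996] and by costly deviations [Gossner, Hernández & Neyman 2006] are known ideas. The complication here is that a deliberate deviation can be confused with a disagreement between the tables. The nested doubts in (2) resolve it.

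**Algorithm 4.1** Let
$$\ell=3d+2,\quad L_j=m^{\lceil\lambda^j\rceil+1},\quad R_j=\lceil\log L_j\rceil,\quad N_0=m^\ell,\quad N_{j+1}=N_jL_j.$$

1. Build tables of accuracy $\eta=\epsilon/(25n^2m^\ell)$. Play uniformly for $\ell$ steps to obtain a seed $J$ of size $N_0$. Set $j=0$.
2. If $N_j\ge nm$, use threshold play from then on.
3. Agent 1 draws $\tau$ uniformly from $\{1,\dots,L_j\}$. Use threshold play for $L_j$ steps, except that at the $\tau$-th of them agent 1 takes an action other than the prescribed one.
4. Continue threshold play for $R_j$ steps. However, if agent 1 doubted a state visited in Step 3, it uses these steps to write $\tau-1$ in binary with actions $1$ and $2$.
5. If agent 2 doubted a state visited in Step 3, it reads $\tau$ from Step 4. Otherwise it takes $\tau$ to be the time of its wrong prediction in Step 3.
6. Adopt $(J,\tau)$ as a seed of size $N_{j+1}$, increase $j$, and return to Step 2.

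**Theorem 4.1 (Upper Bound)** *In games of degree $d$, Algorithm 4.1 makes at most $\log_\lambda\log_m n+O_d(1)$ mistakes in expectation.*

**Proof:** Summing the exponents gives
$$\log_mN_j\ge\ell+d(\lambda^j-1)+j\ge\lambda^j+2. \tag{3}$$
So there are at most $\lceil\log_\lambda\log_m n\rceil$ rounds. Also $L_j\le N_j$, so every seed has size at most $\max(m^\ell,(nm)^2)$, and $\eta$ is small enough.

Agent 2 always recovers $\tau$. If it doubted no state, then by (2) its only wrong prediction in Step 3 is at time $\tau$. If it doubted some state, then so did agent 1, who wrote $\tau$ out. The seeds are therefore common, uniform and independent of $\omega$.

Let $X_j$ be the number of close states visited in round $j$. If $X_j=0$, the round has at most one mistake. Otherwise, mistakes in Step 3 are confined to the deviation, the next visit to the same state, and first visits to close states. Step 4 adds at most $R_j$. In both cases the round costs at most $1+X_j(R_j+2)$.

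Round $j$ ends by time $t_j=(\ell+2)(j+1)L_j$, and $W_{t_j}(\omega)$ is independent of the seed. By Lemma 3.1 and the first inequality in (3),
$$E X_j\le(2t_j)^d\,\frac m{N_j}\le\big((2\ell+4)(j+1)\big)^d\,m^{-1-j}.$$
Since $R_j+2\le3\cdot2^jm$ and $m\ge4$,
$$\sum_j(R_j+2)\,EX_j\le3(2\ell+4)^d\sum_{j\ge0}(j+1)^d2^{-j}=O_d(1).$$
Step 1 costs at most $\ell$, and the final threshold play costs at most one in expectation. ■

The lower bound has three parts. We construct a game in which a long stretch without failures is possible only along an improbable history. We then show that a history with few failures is seldom very improbable. Comparing the two statements limits how far apart the failures can be.

**Definition 4.2** Let $n\ge2^d$ and $K=\lfloor(\log n)/d\rfloor$. The *corridor structure* has levels $j=0,\dots,K-1$.

- Level $j$ contains $2^{(d-1)j}$ *corridors*. Each is a path of $2^j$ states, traversed regardless of the actions.
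- Each corridor is followed, within its level, by a complete binary tree of *forks* of depth $d-1$. At a fork, the side of agent 1's action selects the branch.
- The $2^{d-1}$ exits of each tree lead to their own corridors in the next level. The exits of the last level return to the initial state, which is the corridor of level $0$.

Levels $0,\dots,j$ contain
$$\sum_{i\le j}2^{(d-1)i}(2^i+2^{d-1}-1)\le2^{d-1}\sum_{i\le j}2^{di}<2^{d(j+1)}$$
states, and level $j$ is not entered before time $2^j$. So the structure has degree $d$ and fewer than $n$ states. We pad it with unreachable states as before. Level $j$ lasts at most $d2^j$ steps. For $d=1$ there are no forks, and the structure is a cycle.

The argument for a single corridor below is a form of the Lebesgue covering theorem. Related topological arguments bound list sizes in [Dixon et al. 2023] and [Chase, Moran & Yehudayoff 2023], and a related obstruction arises for multi-player bandits in [Bubeck & Budzinski 2020]. We need one game that obstructs all corridors at once.

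**Lemma 4.2 (Corridors)** *For every protocol there is a diagonal game on the corridor structure with the following property. Almost surely, if the first pass has no failure in level $j$ and $i$ failures before it, then its history $h$ through the corridor of level $j$ satisfies*
$$\log(1/P_\theta(h))\ge dj-i.$$

**Proof:** Balance every fork. For a corridor $\Gamma$ of level $j$, let $P_\theta(\Gamma)$ be the probability of entering it. Let $\mathcal H_\Gamma$ be the set of histories that end on leaving $\Gamma$ and use a diagonal pair $h_s$ at each $s\in\Gamma$.

For each $h\in\mathcal H_\Gamma$ choose $v_h\in\mathbb R^\Gamma$, positive at $s$ if $h_s=(1,1)$ and negative at $s$ if $h_s=(2,2)$. Orthants are open, so we can arrange that every set of at most $2^j$ of these vectors is linearly independent. Put
$$w_h(\theta)=\max\big(0,\ P_\theta(h)-2^{-j}P_\theta(\Gamma)\big)\prod_{s\in\Gamma}r(s,h_s),\qquad (F_s)_{s\in\Gamma}=\sum_{h\in\mathcal H_\Gamma}w_h(\theta)\,v_h.$$
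By Lemma 2.2, $F$ is continuous. Take a fixed point $\theta$.

Suppose that $F_s>0$ for some $s\in\Gamma$. By (1), $r(s,1,1)=0$, so every $v_h$ that is positive at $s$ has weight zero. This contradicts $F_s>0$. The case $F_s<0$ is symmetric, and therefore $\sum_h w_hv_h=0$.

The histories in $\mathcal H_\Gamma$ are disjoint events of total probability at most $P_\theta(\Gamma)$. Hence fewer than $2^j$ weights are nonzero. By linear independence, all the weights vanish. Every history that crosses $\Gamma$ without a failure thus has
$$P_\theta(h)\le2^{-j}P_\theta(\Gamma).$$

Finally, $P_\theta(\Gamma)$ is the product of the conditional probabilities of the $(d-1)j$ branches leading to $\Gamma$. By Corollary 2.3, each branch that $h$ takes without a failure contributes a factor of at most $1/2$. So $P_\theta(\Gamma)\le2^{-(d-1)j+i}$. ■

**Lemma 4.3 (Information per Failure)** *Fix a protocol and a diagonal game on the corridor structure. For each integer $\beta\ge1$ there is an event $\mathcal E_\beta$, of probability at least $1-3\cdot2^{-\beta}$, on which the following holds. If an initial segment $h$ of the first pass has $i$ failures, in levels $j_1,\dots,j_i$, then*
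$$\log(1/P_\theta(h))\le4\beta+\sum_{l\le i}\big(4+\beta+\log(md)+j_l+2\log(j_l+1)\big).$$

**Proof:** Let $p_t$ be the conditional probability, given the past, of the pair played at step $t$. Transitions are deterministic, so $P_\theta(h)$ is the product of the $p_t$ along $h$.

Put $z_t=p_t^{-1/4}$ if the pair is diagonal and $z_t=1/2$ otherwise. Let $x,y$ be the conditional laws of the two actions, and let $q=1-x_1y_1-x_2y_2$. Two applications of Cauchy–Schwarz give
$$\sum_{a=1}^2(x_ay_a)^{3/4}\le\Big(\sum_{a=1}^2x_ay_a\Big)^{1/2}\Big(\sum_{a=1}^2\sqrt{x_ay_a}\Big)^{1/2}\le\sqrt{1-q}\le1-\frac q2.$$
Hence $z_1\cdots z_t$ is a nonnegative supermartingale. By the maximal inequality, it stays at most $2^\beta$ with probability at least $1-2^{-\beta}$. Every non-diagonal step is a failure. On this event, therefore, the diagonal steps of $h$ contribute at most $4\beta+4i$ to $\log(1/P_\theta(h))$.

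Next require that, at every step of every level $j$,
$$p_t\ge\frac{2^{-\beta}}{md\,2^j(j+1)^2}.$$
There are $m$ pairs at each step and at most $d2^j$ steps in level $j$. The requirement is thus violated with probability at most $2^{-\beta}\sum_j(j+1)^{-2}\le2\cdot2^{-\beta}$. Applying it to the non-diagonal steps of $h$ completes the bound. ■

**Theorem 4.4 (Lower Bound)** $C_d\ge\log_\lambda\log_m n-O_d(1)$.

**Proof:** The claim is trivial for $n<2^d$. Otherwise fix a protocol and take the game of Lemma 4.2. Let the first pass have $M$ failures, in levels $j_1\le\dots\le j_M$, and put $j_{M+1}=K$. Work on $\mathcal E_\beta$, and set
$$\kappa=5+d+\beta+\log(md),\qquad B_i=4\beta+\sum_{l\le i}\big(\kappa+j_l+2\log(j_l+1)\big).$$
By Lemmas 4.2 and 4.3, a level $j$ with no failure and with $i$ failures before it satisfies $dj\le B_i$.

We claim that
$$j_{i+1}\le B_i/d+1\qquad(0\le i\le M). \tag{4}$$
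Use induction on $i$. For $i\ge1$, the preceding case gives $dj_i\le B_{i-1}+d\le B_i$. If (4) were false, the level $j=j_{i+1}-1$ would exceed $B_i/d$. It would then have no failure and exactly $i$ failures before it. This forces $dj\le B_i$, a contradiction.

For $B\ge4$ we have $2\log(B+2)\le3\sqrt B$. So for $i<M$, (4) gives
$$B_{i+1}\le\lambda B_i+\kappa+1+3\sqrt{B_i}.$$
Put $Y_i=B_i+d(\kappa+1)$. Then $Y_{i+1}\le\lambda Y_i+3\sqrt{Y_i}$, and hence $\sqrt{Y_{i+1}}\le\sqrt{\lambda Y_i}+3/2$. With $\gamma=3/(2\sqrt\lambda-2)$, this reads
$$\sqrt{Y_{i+1}}+\gamma\le\sqrt\lambda\,\big(\sqrt{Y_i}+\gamma\big).$$
Using (4) at $i=M$, we obtain
$$\tfrac12\log n\le dK\le Y_M\le\lambda^M\big(\sqrt{Y_0}+\gamma\big)^2\le k_d\,\beta\,\lambda^M\log m,$$
where $k_d$ depends only on $d$. Thus, on $\mathcal E_\beta$,
$$M\ge\log_\lambda\log_m n-\log_\lambda(2k_d\beta).$$

Let $\beta^*$ be the least $\beta$ for which $\mathcal E_\beta$ occurs. Since $P(\beta^*>\beta)\le3\cdot2^{-\beta}$, we have $E\beta^*\le4$. Jensen's inequality now gives $EM\ge\log_\lambda\log_m n-\log_\lambda(8k_d)$. ■

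The direct way to use a replicable learner is to exchange its whole seed at the start, as Algorithm 3.1 does. For fixed $d$, Algorithm 4.1 makes exponentially fewer mistakes, and its training time is still polynomial. Theorem 4.4 shows that unlimited training could save only a constant number more. For $d=1$ the hard game is a cycle that ignores the actions, which gives the second statement below.

**Theorem 4.5 (Main)** *For $n\ge m$ and all $\alpha$, $\epsilon$ and $T\ge n$,*
$$C_d=\frac{\log\log_m n}{\log(1+1/d)}+O_d(1).$$
*For games whose transitions do not depend on the actions, the coordination cost is $\log_2\log_m n+O(1)$.*

## 5 Summary

Separate offline learning cannot eliminate the coordination phase, but it can make that phase cheap. The cost is logarithmic in the number of states in general, and doubly logarithmic under polynomial growth. We have determined it up to an additive constant for two actions per agent and for every fixed degree of growth.

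Two questions remain. For larger fixed action sets, Theorem 3.6 leaves the leading constant undetermined within a factor of $1+3/\log m$. Also, the lower bound of Section 4 uses the assumption that rewards are not shown during play. Public reward noise is a source of shared coins, and we do not know how much it can save when the game is too narrow to record it.
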